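# On the Sample Complexity of Strongin's Lipschitz Constant Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard estimate of a Lipschitz constant, due to Strongin, is the steepest slope between two observations. We determine how many non-adaptive samples it needs to reach accuracy $\epsilon$ for functions of $d\ge2$ variables with bounded second derivatives and Lipschitz constant at most $L$, with or without bounded noise. The answer exceeds the minimax sample complexity by a factor that depends on the norm. For the Euclidean norm and every other $C^2$ norm, the factor is of order $(L/\epsilon)^{(d-1)/4}$ under the best design. Some design keeps it bounded if and only if the norm is polyhedral. Yet under uniform sampling polyhedral norms are the worst of all, with factor $(L/\epsilon)^{(d-1)/2}$. Our main result identifies the worst case over all norms under the best design: the factor is of exact order
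$$\left(\frac{(L/\epsilon)^{d-1}}{\log(L/\epsilon)}\right)^{1/3}.$$
It follows from a sharp theorem on approximating a convex body by the directions spanned by a small point set.

## 1 Introduction

Lipschitz optimisation and set membership identification both need a Lipschitz constant, and both commonly take it from the data. Given observations $y_i$ of $f(x_i)$ with errors bounded by $\bar e\ge0$, the usual rule is
$$\hat L:=\max\left\{0,\ \max_{x_i\ne x_j}\frac{y_i-y_j-2\bar e}{\|x_i-x_j\|}\right\}.\tag{1}$$
For $\bar e=0$ this is the estimator of Strongin (1973), without its safety multiplier. The noise correction appears in Novara et al. (2013) and Calliess et al. (2020).

Huang et al. (2023a) showed that, under a bound $K$ on second derivatives, estimating the Lipschitz constant on $[0,M]^d$ from exact values takes of order $(MK/\epsilon)^d$ samples. They attain this rate with a local least squares method, LCLS. Their benchmark is (1), which in their experiments ($d\le3$) needs more computation than LCLS but fewer samples. This raises a question that their theory does not address: **is Strongin's estimator itself sample-optimal, and if not, how well can it do when the sample points are placed as well as possible?**

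Existing analyses stop short of this. Wood and Zhang (1996) study the distribution of the largest slope in one dimension. Malherbe and Vayatis (2017, Proposition 19) give a finite-sample bound in terms of the function-dependent probability that a random pair is steep. Huang et al. (2023b, Lemma 14) prove consistency under bounded noise. Dölz et al. (2026) study the related discrete modulus of continuity. We know of no earlier sharp rate for (1) with $d\ge2$ in a non-polyhedral norm, and of no lower bound that separates it from the minimax rate.

The obstacle in several dimensions is that a useful pair must both lie near the steepest point of $f$ and be aligned with the steepest direction. Every small region must therefore contain points whose differences approximate all the directions that matter for the norm. For the Euclidean norm at relative accuracy $\tau$, there are about $\tau^{-(d-1)/2}$ such directions, and the square root of this number of points suffices. No norm needs a larger order of directions (Bronshteyn and Ivanov (1975)), so one might expect the Euclidean norm to be the hardest. It is not. A norm can ask for fewer directions, more precisely and in irregular positions, so that the square-root saving is lost.

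Our proofs draw on several earlier ideas. The counting argument behind the hardest norms is a geometric analogue of one by Erdős and Newman (1977) for additive bases. Alon et al. (2009) showed, by a construction different from ours, that logarithmic savings are attainable in that additive problem. Our covering lemma is a summed form of the volume-sensitive cap bound of Arya et al. (2022, Theorem 4.2), and uses their idea of packing in the polar body. Reducing a one-sided guarantee to the discovery of a violating pair is standard in property testing (Fischer et al. (2002)).

### 1.1 Contributions and Outline of Paper

Let $n_0$ be the baseline sample size defined in (2) below. Without noise it equals $(MK/\epsilon)^d$. We prove that the sample complexity of (1) is $n_0$ times the following factors, up to constants.

| Norm | Best passive design | Uniform sampling |
|---|---|---|
| Polyhedral (e.g. $\ell_1,\ell_\infty$) | $1$ | $(L/\epsilon)^{(d-1)/2}$ |
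| $C^2$ (e.g. $\ell_p$, $2\le p<\infty$) | $(L/\epsilon)^{(d-1)/4}$ | $(L/\epsilon)^{(d-1)/4}$ |
| Worst case over norms | $\big((L/\epsilon)^{d-1}/\log(L/\epsilon)\big)^{1/3}$ | $(L/\epsilon)^{(d-1)/2}$ |

1. Section 2 gives the lower bounds. They allow randomised designs, and they extend to every estimator that certifies a lower bound on the Lipschitz constant without a bound on second derivatives.
2. Section 3 gives matching designs. It also shows that $n_0$ is the minimax rate for passive sampling, both without noise and with uniform noise.
3. Section 4 compares (1) with LCLS. For uniform noise and the Euclidean norm, the comparison reverses between dimensions 9 and 10. That section also states the underlying theorem on convex bodies.

All proofs are in the appendices.

## 2 Assumptions and Sample Complexity Lower Bounds

### 2.1 Basic Assumptions

Let $d\ge2$, $k:=d-1$ and $\mathcal X:=[0,M]^d$, and write $|\cdot|$ for the Euclidean norm. Fix a norm $\|\cdot\|$ with unit ball $B$ and dual norm $\|\cdot\|_*$, and a number $\kappa$ with $|x|/\kappa\le\|x\|\le\kappa|x|$. The norm is *polyhedral* if $B$ is a polytope, and $C^2$ if it is twice continuously differentiable away from the origin. The Lipschitz constant of a smooth $f$ is $\operatorname{Lip}(f)=\max_{\mathcal X}\|\nabla f\|_*$.

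**Assumption 1** *(Functional) The target belongs to the class $\mathcal F$ of functions $f\in C^2(\mathcal X)$ with $|\partial_i\partial_jf|\le K$ for all $i,j$ and $\operatorname{Lip}(f)\le L$.*

**Assumption 2** *(Passive Design) The points $x_1,\dots,x_n\in\mathcal X$ are independent of the noise. Their joint law may depend on every parameter of the problem, but not on $f$. Repetitions are allowed.*

**Assumption 3** *(Oracle) We observe $y_i=f(x_i)+\gamma_i$. In the noiseless setting, $\gamma_i=\bar e=0$. In the noisy setting, the $\gamma_i$ are i.i.d. on $[-\bar e,\bar e]$, and there are $\alpha>0$ and $A\ge1$ such that, for both signs and all $0<t\le\bar e$,*
$$A^{-1}(t/\bar e)^\alpha\le\mathbb P(\pm\gamma_i\ge\bar e-t)\le A(t/\bar e)^\alpha .$$

Uniform noise has $\alpha=1$. In both settings $\hat L\le\operatorname{Lip}(f)$, so only underestimation is possible.

**Definition 2.1** *(Sample Complexity) The estimator succeeds if $\hat L\ge\operatorname{Lip}(f)-\epsilon$. Let $N(\epsilon)$ be the least $n$ for which some passive design gives success probability at least $2/3$ for every $f\in\mathcal F$. Let $N_U(\epsilon)\ge N(\epsilon)$ be the least such $n$ for i.i.d. uniform points.*

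Adding data cannot decrease $\hat L$. Hence $\lceil\log_3(1/\delta)\rceil$ independent copies of a design raise the confidence to $1-\delta$.

The baseline sample size is
$$n_0:=\frac1q\left(\frac{MK}{\epsilon}\right)^d,\qquad q:=\begin{cases}1&\text{without noise,}\\ \big(\epsilon^2/(K\bar e)\big)^\alpha&\text{with noise.}\end{cases}\tag{2}$$
Positive constants $c,C$ depend only on $d,\kappa,\alpha,A$, and may change from line to line. Constants $c_B,C_B$ may also depend on the norm. Throughout, we assume $\epsilon\le c\min\{L,MK,\sqrt{K\bar e}\}$, with the last term omitted in the noiseless setting.

### 2.2 Smooth and Polyhedral Norms

**Theorem 2.2** *(Lower Bounds for a Given Norm)*

1. *If the norm is $C^2$, then $N(\epsilon)\ge c_B\,n_0(L/\epsilon)^{k/4}$.*
2. *If the norm is not polyhedral, then $N(\epsilon)/n_0\to\infty$ as $L/\epsilon\to\infty$.*
3. *If the norm is polyhedral, then $N_U(\epsilon)\ge c_B\,n_0(L/\epsilon)^{k/2}$.*

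The dependence on $L$ has no counterpart in the minimax rate. Adding a steep linear function to $f$ leaves the error of a least squares gradient unchanged, but it makes a misaligned pair more costly.

### 2.3 The Hardest Norms

**Theorem 2.3** *(Lower Bound over All Norms) For each $\epsilon$, there is a norm with $\kappa\le2$ for which*
$$N(\epsilon)\ge c\,n_0\left(\frac{(L/\epsilon)^k}{\log(L/\epsilon)}\right)^{1/3}.$$
*There is also a single norm, depending only on $d$, for which $N(\epsilon)\ge c\,n_0(L/\epsilon)^{k/3}\big(\log(L/\epsilon)\big)^{-(4k+1)/3}$ for all $\epsilon$.*

The unit balls are Euclidean balls with many small, randomly placed spikes.

These bounds are not specific to formula (1), as the following consequence of the extension theorem of McShane (1934) shows.

**Proposition 2.4** *(Maximality) Let $\tilde L$ be a function of the data such that $\tilde L\le\operatorname{Lip}(g)$ for every smooth $g$ with $\max_i|y_i-g(x_i)|\le\bar e$. Then $\tilde L\le\hat L$. In particular, Theorems 2.2 and 2.3 apply to $\tilde L$.*

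## 3 Optimal Designs for Strongin's Estimator

### 3.1 Overview

For $\|u\|_*=1$ and $0<\tau\le1/2$, define the cone of nearly steepest directions and a truncation of it:
$$\Gamma_\tau(u):=\{z\ne0:\langle u,z\rangle\ge(1-\tau)\|z\|\},\qquad D_\tau(u):=\{z\in\Gamma_\tau(u):\tfrac12\le\|z\|\le1\}.$$

**Definition 3.1** *(Stencil) A finite set $P\subset2B$ is a $\tau$-stencil if its difference set $P-P$ meets $D_\tau(u)$ for every dual unit vector $u$.*

Our designs divide $\mathcal X$ into cubes with side of order $\epsilon/K$. Each cube receives a scaled stencil with $\tau=\epsilon/(3L)$, and each point is sampled of order $1/q$ times. The main task is to find a small stencil.

### 3.2 General Theoretical Analysis

**Theorem 3.2** *(Small Stencils) For every norm on $\mathbb R^d$ and every $0<\tau\le1/2$, there is a $\tau$-stencil with at most*
$$C\left(\frac{\tau^{-k}}{\log(1/\tau)}\right)^{1/3}$$
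*points, where $C$ depends only on $d$.*

The proof first reduces the problem to hitting finitely many sets $D_i$, whose relative volumes have reciprocals summing to $T=O(\tau^{-k})$. Given a budget of order $m$, random points handle the sets of volume at least $m^{-2}$. At most $T/m^2$ sets remain, and each can be given a point of its own. This explains the exponent $1/3$.

To gain the logarithm, we add a second random set, biased towards the rare locations that serve many of the remaining $D_i$ at once. A second moment calculation shows that this works as long as $T/m^3\le\frac14\log m$.

### 3.3 Sample Complexity Upper Bounds

**Theorem 3.3** *(Upper Bounds)*

1. *For every norm, $N(\epsilon)\le C\,n_0\big((L/\epsilon)^k/\log(L/\epsilon)\big)^{1/3}$.*
2. *For polyhedral norms, $N(\epsilon)\le C_B\,n_0$.*
3. *For every norm, $N_U(\epsilon)\le C\,n_0(L/\epsilon)^{k/2}$.*
4. *For $C^2$ norms, $N_U(\epsilon)\le C_B\,n_0(L/\epsilon)^{k/4}$.*

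*The designs in parts 1 and 2 are deterministic. Without noise, they succeed with certainty.*

Part 2 takes differences along the vertices of $B$, as Bubeck et al. (2011) do with bin averages for the maximum norm. Lemma A.2 shows that $N(\epsilon)\ge cn_0$ for every norm. Together with Section 2, this establishes every entry of the table in Section 1.1.

The next result justifies $n_0$ as the baseline. It exploits observations near the edge of the noise distribution, as in regression with irregular errors (Hall and Van Keilegom (2009)).

**Proposition 3.4** *(Baseline) For every norm, there is an estimator using $K$ and $\bar e$ that never overestimates and that is $\epsilon$-accurate on $\mathcal F$, with probability at least $2/3$, from $Cn_0$ uniform samples. Without noise, or with uniform noise, every estimator based on a passive design needs $cn_0$ samples to reach this accuracy and confidence.*

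## 4 Connections to Machine Learning and Related Fields

### 4.1 Choosing an Estimator for System Identification

Fix $M,K,L,\bar e$ and take the Euclidean norm. Without noise, the worst-case error of (1) under the best passive design is of order $n^{-4/(5d-1)}$. LCLS attains $n^{-1/d}$, which is polynomially smaller for every $d\ge2$.

With uniform noise, (1) needs of order
$$\epsilon^{-(d+2+(d-1)/4)}$$
samples. The guarantee for LCLS under sub-Gaussian noise is of order $\epsilon^{-(d+4)}\log(1/\epsilon)$ (Huang et al. (2023a), Corollary 3.16 and the discussion before it). Strongin's estimator therefore improves on this guarantee for $d\le9$, and is polynomially worse for $d\ge10$. For $\ell_1$ with uniform sampling, the change occurs between $d=5$ and $d=6$. The advantage seen in low-dimensional experiments with uniform noise thus does not persist, in the worst case, in higher dimensions.

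### 4.2 Approximation of Convex Bodies

The geometric content of our main result can be stated without reference to estimation.

**Corollary 4.1** *(Approximation by Spanned Directions) Let $m_B(\tau)$ be the least size of a set $P\subset\mathbb R^d$ such that*
$$\operatorname{conv}\left\{\frac{x-y}{\|x-y\|}:x,y\in P,\ x\ne y\right\}\supset(1-\tau)B.$$
*For small $\tau$, the supremum of $m_B(\tau)$ over origin-symmetric convex bodies $B$ is of order $\big(\tau^{-(d-1)}/\log(1/\tau)\big)^{1/3}$, with constants depending only on $d$.*

## 5 Conclusions

Under passive sampling, Strongin's estimator can be made sample-optimal exactly when the norm is polyhedral. Its excess cost has exponent $(d-1)/4$ for smooth norms and $(d-1)/3$ for the hardest norms. Under uniform sampling the exponent can reach $(d-1)/2$. By Propositions 2.4 and 3.4, this excess is the price of certifying a lower bound without using a bound on second derivatives.

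Our results concern the worst case in fixed dimension. They do not cover adaptive sampling, and a particular function may be easier. We have not optimised the dependence of the constants on $d$.

## References

- Alon, N., Bukh, B. and Sudakov, B. (2009). Discrete Kakeya-type problems and small bases. *Israel J. Math.* arXiv:0711.1604.
- Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms.* arXiv:1910.14459.
- Bronshteyn, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.*
- Bubeck, S., Stoltz, G. and Yu, J. Y. (2011). Lipschitz bandits without the Lipschitz constant. *ALT.*
- Calliess, J.-P., Roberts, S., Rasmussen, C. E. and Maciejowski, J. (2020). Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. *Automatica.*
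- Dölz, J., Multerer, M. and Palma, M. (2026). Beyond Lipschitz: data-driven robustness via discrete modulus of continuity. arXiv:2605.28729.
- Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains. *STOC.*
- Erdős, P. and Newman, D. J. (1977). Bases for sets of integers. *J. Number Theory.*
- Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli.*
- Huang, J. W., Roberts, S. and Calliess, J.-P. (2023a). On the sample complexity of Lipschitz constant estimation. *TMLR.*
- Huang, J. W., Roberts, S. and Calliess, J.-P. (2023b). Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039.
- Malherbe, C. and Vayatis, N. (2017). Global optimization of Lipschitz functions. arXiv:1703.02628.
- McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.*
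- Novara, C., Fagiano, L. and Milanese, M. (2013). Direct feedback control design for nonlinear systems. *Automatica.*
- Strongin, R. G. (1973). On the convergence of an algorithm for finding a global extremum. *Engineering Cybernetics.*
- Wood, G. R. and Zhang, B. P. (1996). Estimation of the Lipschitz constant of a function. *J. Global Optim.*

## A Proofs: Lower Bounds on Sample Complexity

Call a sample *$t$-high* if $\gamma_i\ge\bar e-t$, and *$t$-low* if $\gamma_i\le-\bar e+t$. Without noise, every sample is both. When $t$ is of order $\epsilon^2/K$, each event has probability of order $q$.

**Lemma A.1** *(Necessary Pairs) There is a constant $C_1$ such that the following holds with $r:=C_1\epsilon/K$, $t:=C_1\epsilon^2/K$ and $\tau:=C_1\epsilon/L$. For each $x_0\in\mathcal X$ and each dual unit vector $u$, there is $f\in\mathcal F$ on which success requires a $t$-high sample $x_i$ and a $t$-low sample $x_j$, both within Euclidean distance $r$ of $x_0$, with $x_i-x_j\in\Gamma_\tau(u)$.*

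**Proof** Fix a smooth $\chi$ supported in the Euclidean unit ball, with $\chi(0)=1$. Put
$$b(x):=3\epsilon\langle u,x-x_0\rangle\,\chi\big((x-x_0)/s\big).$$
Its second derivatives are at most $C\epsilon/s$, so they are at most $K$ for a suitable $s=C\epsilon/K$. Also $|b|\le C\epsilon^2/K$, $\operatorname{Lip}(b)\le C\epsilon$ and $\nabla b(x_0)=3\epsilon u$. Thus $f(x):=\frac L2\langle u,x\rangle+b(x)$ lies in $\mathcal F$, and $\operatorname{Lip}(f)\ge L/2+3\epsilon$.

Success gives a pair with $z:=x_i-x_j\ne0$ and
$$b(x_i)-b(x_j)\ge2\epsilon\|z\|+\frac L2\big(\|z\|-\langle u,z\rangle\big)+(\bar e-\gamma_i)+(\bar e+\gamma_j).$$
All four terms on the right are non-negative and the first is positive. So one of the two points lies in the support of $b$.

Bounding the left side by $C\epsilon^2/K$ gives $\|z\|\le C\epsilon/K$ and both noise conditions. Bounding it by $C\epsilon\|z\|$ gives the cone condition. ∎

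**Lemma A.2** *(Reduction) Let $\tau=C_1\epsilon/L$. Suppose that $u_1,\dots,u_J$ are dual unit vectors, and that $P-P$ meets at most $J/4$ of the cones $\Gamma_\tau(u_i)$ whenever $\#P\le m$. Then $N(\epsilon)\ge cmn_0$.*

*The hypothesis always holds with $m=1$. If the cones are disjoint, it holds with $m=\sqrt J/2$.*

**Proof** Place at least $c(MK/\epsilon)^d$ disjoint balls of radius $r$ in $\mathcal X$. Choose a ball and an index $i$ uniformly at random, independently of each other and of the design and noise. Take the corresponding function from Lemma A.1.

Let $P$ be the set of locations of the $t$-high or $t$-low samples in the chosen ball. Then $\mathbb E\#P\le Cn/n_0$, and $P$ is independent of $i$. By Markov's inequality, the average success probability is at most $\frac14+Cn/(mn_0)$. This proves the bound.

For the last assertions, note that $P-P$ has at most $(\#P)^2$ non-zero elements, and none if $\#P\le1$. ∎

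**Proof of Theorem 2.2.** Let $\tau=C_1\epsilon/L$.

*Part 1.* At a point of $\partial B$ farthest from the origin, the second fundamental form is positive definite. By continuity it is uniformly so nearby. Hence, for $v$ in a fixed patch of $\partial B$, the supporting dual unit vector $u_v$ satisfies
$$1-\langle u_v,z\rangle\ge c_B|z-v|^2\qquad(z\in B).$$
This follows from Taylor's formula for $z$ near $v$, and then for all $z\in B$ by convexity. Points of the patch that are $C_B\sqrt\tau$-separated therefore give at least $c_B\tau^{-k/2}$ disjoint cones. Apply Lemma A.2.

*Part 2.* By Straszewicz's theorem, the exposed points of $B$ are dense in its extreme points. If $B$ is not a polytope, there are infinitely many. Choose any $J$ of them, with exposing dual unit vectors $u_i$. By compactness, the cones $\Gamma_\tau(u_i)$ are disjoint for small $\tau$. Then $N(\epsilon)\ge c\sqrt J\,n_0$, and $J$ was arbitrary.

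*Part 3.* Let $u$ expose a vertex $v$. The inequality $1-\langle u,z\rangle\ge c_B|z-v|$ holds at all vertices, and so on $B$ by convexity. Thus $\Gamma_\tau(u)$ has solid angle at most $C_B\tau^k$. The expected number of pairs as in Lemma A.1 is at most
$$C_Bn^2q^2(r/M)^{2d}\tau^k\le C_B(n/n_0)^2\tau^k.$$
Success with probability $2/3$ requires this to be at least $2/3$. ∎

**Lemma A.3** *(Directions That Are Hard to Span) There are $c_0,\tau_0>0$, depending only on $d$, with the following property. Let $\Omega$ be an open cap of angular radius $\varrho\le1/2$ on the Euclidean unit sphere. Let $\tau\le\min\{\tau_0,\varrho^4\}$, and put*
$$\ell:=\log(1/\tau),\qquad\mu:=\big((\varrho^2/\tau)^k/\ell\big)^{1/3}.$$
*Then there are $\delta>0$ and unit vectors $v_1,\dots,v_J$ such that:*

1. *the open caps of radius $\delta$ about the $v_i$ are disjoint subsets of $\Omega$;*
2. *if $\#P\le c_0\mu$, then at most $J/4$ of the $v_i$ lie within angle $2\tau/\delta$ of a non-zero vector of $P-P$.*

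**Proof** Put $\delta:=\varrho(\mu\ell)^{-1/k}$, $\theta:=2\tau/\delta$ and $m:=\lfloor c_0\mu\rfloor$. Then $(\theta/\varrho)^k=2^k/\mu^2$. Since $\mu^3\ge\tau^{-k/2}/\ell$, a small $\tau_0$ ensures that $\delta\le\varrho/4$, $\tau\le\theta\le1$ and $2\le m\le\tau^{-k}$.

Choose $J\ge c(\varrho/\delta)^k=c\mu\ell$ centres that are $4\delta$-separated in the cap of radius $\varrho/2$ concentric with $\Omega$. Draw the $v_i$ independently and uniformly from the $\delta$-caps about these centres. Property 1 then holds.

*Reduction to finitely many point sets.* Let $\mathcal N$ be a Euclidean $\theta/2$-net of the sphere with $\#\mathcal N\le C\theta^{-k}$. Classify tuples $(p_1,\dots,p_m)$, with repetitions allowed, by the signs in $\{-,0,+\}$ of the linear forms
$$\langle w,p_a-p_b\rangle,\qquad w\in\mathcal N,\quad a,b\le m.$$
A family of $H$ linear forms on $\mathbb R^{dm}$ has at most $\sum_{i\le dm}2^i\binom Hi\le(2H+1)^{dm}$ sign patterns, by the standard count of faces in a hyperplane arrangement. So there are at most $e^{Cm\ell}\le e^{Cc_0J}$ classes.

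Within a class, corresponding differences vanish together. When they do not vanish, their unit directions $z,z'$ satisfy $|z-z'|\le\theta$. Indeed, otherwise a net point within $\theta/2$ of $(z-z')/|z-z'|$ would be positive on $z$ and negative on $z'$. The angle between $z$ and $z'$ is thus at most $2\theta$. It therefore suffices to prove property 2 for one fixed representative of each class, with $3\theta$ in place of $\theta$.

*Union bound.* For a fixed representative, let $X$ count the $v_i$ within angle $3\theta$ of one of its directions. This is a sum of independent indicators. Since the $v_i$ are drawn from disjoint caps,
$$\mathbb EX\le Cm^2(\theta/\delta)^k\le C(m/\mu)^2J\le J/16$$
for small $c_0$. Hence
$$\mathbb P(X\ge J/4)\le\exp\big(-J/4+(e-1)\mathbb EX\big)\le e^{-J/8}.$$
For small $c_0$, the sum over all classes is less than one. ∎

**Proof of Theorem 2.3.** Take finitely or countably many disjoint open caps, with centres $v_i$ and radii $\delta_i$, inside one cap of radius $1/2$. Define a norm through its dual:
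$$\|u\|_*:=\max\left\{|u|,\ \sup_i\frac{|\langle u,v_i\rangle|}{\cos\delta_i}\right\}.$$
It has $\kappa\le2$. Put $u_i:=v_i/\|v_i\|_*$. We claim that for $\tau\le1/2$,
$$z\in\Gamma_\tau(u_i)\quad\Longrightarrow\quad\angle(z,v_i)\le2\tau/\delta_i.\tag{3}$$

To see this, let $|z|=1$ and $\vartheta:=\angle(z,v_i)$, which is less than $\pi/2$. Let $w$ be the unit vector at angle $\delta_i$ from $v_i$ along a great circle towards $z$. It belongs to none of the open caps and makes an acute angle with every $v_j$. So $\|w\|_*=1$, which gives $\|z\|\ge\cos(\vartheta-\delta_i)$. Since $\|v_i\|_*\ge1/\cos\delta_i$,
$$\cos\delta_i\cos\vartheta\ge\langle u_i,z\rangle\ge(1-\tau)\cos(\vartheta-\delta_i).$$
This rearranges to $(1-\tau)\tan\delta_i\tan\vartheta\le\tau$, which proves (3).

For the first assertion, use the caps given by Lemma A.3 with $\varrho=1/2$ and $\tau=C_1\epsilon/L$. By (3), Lemma A.2 applies with $m=c_0\mu$.

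For the second, take $j_0$ large and place disjoint caps $\Omega_j$ of radii $j^{-2}$, $j\ge j_0$, along a geodesic inside a cap of radius $1/2$. Apply Lemma A.3 to $\Omega_j$ with $\tau_j:=2^{-j}$, and build one norm from all the resulting caps. Given $\tau=C_1\epsilon/L$, choose $j$ with $\tau_j/2<\tau\le\tau_j$. By (3), Lemma A.2 applies to the vectors $u_i$ with $v_i\in\Omega_j$, with $m=c\big(2^{jk}j^{-4k-1}\big)^{1/3}$. ∎

**Proof of Proposition 2.4.** The function $g_0(x):=\min_j(y_j+\bar e+\hat L\|x-x_j\|)$ is $\hat L$-Lipschitz on $\mathbb R^d$. It satisfies $|g_0(x_i)-y_i|\le\bar e$, by (1) and because observations at the same point differ by at most $2\bar e$.

Mollify $g_0$, then restore its values at the distinct design points by adding multiples of fixed smooth bumps with disjoint supports. These multiples tend to zero with the mollification radius. We obtain smooth functions that fit the data and have Lipschitz constant at most $\hat L+o(1)$. ∎

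## B Proofs: Optimal Designs

### B.1 Technical Lemmas

Theorem 3.2 is invariant under linear maps, so in this subsection we normalise $\operatorname{vol}B=1$. All constants here depend only on $d$, and $S^\circ$ denotes the polar of $S$.

For a dual unit vector $u$ and $0<s\le1/2$, let $S_s(u):=\{x\in B:\langle u,x\rangle\ge1-s\}$. If $v\in B$ and $\langle u,v\rangle=1$, then
$$S_s(u)\supset v+\tfrac s2(B-v),\qquad\operatorname{vol}D_s(u)\ge\frac{\operatorname{vol}S_s(u)}{2ds}.\tag{4}$$
The inclusion is immediate. For the inequality, put $V:=\operatorname{vol}(\Gamma_s(u)\cap B)$. The cap $S_s(u)$ lies in $\Gamma_s(u)\cap\{1-s\le\|x\|\le1\}$, so its volume is at most $dsV$. On the other hand, $\operatorname{vol}D_s(u)=(1-2^{-d})V$.

**Lemma B.1** *(Weighted Covering) There are finitely many measurable sets $D_i\subset B$ with $\sum_i1/\operatorname{vol}D_i\le C\tau^{-k}$ such that every $D_\tau(u)$ contains one of them.*

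**Proof** Put $s:=\tau/4$, $S(u):=S_s(u)$ and
$$R(u):=u+\tfrac s2\big(S(u)-S(u)\big)^\circ .$$
By (4), $S(u)-S(u)\supset sB$, so $R(u)\subset\frac32B^\circ$. The Blaschke–Santaló inequality gives $\operatorname{vol}B^\circ\le C$.

By John's theorem, there is a centred ellipsoid $\mathcal E$ with $\operatorname{vol}\mathcal E\le\operatorname{vol}S(u)$ and $S(u)-S(u)\subset2d\,\mathcal E$. Taking polars and using (4),
$$\operatorname{vol}R(u)\ge\frac{cs^d}{\operatorname{vol}S(u)}\ge\frac{cs^k}{\operatorname{vol}D_s(u)}.$$
Choose a maximal family $(u_i)$ for which the sets $R(u_i)$ are disjoint, and put $D_i:=D_s(u_i)$. Comparing volumes shows that the family is finite and that $\sum_i1/\operatorname{vol}D_i\le Cs^{-k}$.

We claim that for every $w\in R(u)$,
$$S(u)\subset\{x\in B:\langle w,x\rangle\ge\|w\|_*-2s\}\subset S_{4s}(u).\tag{5}$$
Write $\Delta(x):=1-\langle u,x\rangle$ and choose $v\in B$ with $\Delta(v)=0$. For $x\in B$, the point $v+s(x-v)/\max\{s,\Delta(x)\}$ belongs to $S(u)$. The definition of $R(u)$ therefore gives
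$$\big|\langle w,v-x\rangle-\Delta(x)\big|\le\tfrac12\max\{s,\Delta(x)\}.$$
In particular, $\|w\|_*\le\langle w,v\rangle+s/2$. If $\Delta(x)\le s$, then $\langle w,v-x\rangle\le3s/2$, which proves the first inclusion. If $x$ lies in the middle set of (5), then $\langle w,v-x\rangle\le2s$, which forces $\Delta(x)\le4s$. This proves the second.

For any $u$, maximality provides $w\in R(u)\cap R(u_i)$ for some $i$. Applying (5) to $u_i$ and to $u$ gives $S(u_i)\subset S_\tau(u)$. Hence $D_i\subset D_\tau(u)$. ∎

**Lemma B.2** *(Biased Sampling) Let $m\ge e^4$ be real and put $\Lambda:=\frac14\log m$. Let $D_i\subset B$ be finitely many measurable sets with $\sum_i1/\operatorname{vol}D_i\le\Lambda m^3$. Then there is a random finite set $P\subset2B$ with $\mathbb E\#P\le(2^d+3)m$ such that, for each $i$, the set $P-P$ meets $D_i$ with probability at least $1/5$.*

**Proof** *Construction.* At most $m$ of the sets have volume below $1/(\Lambda m^2)$. Put the origin and one point from each of them into $P$, and discard these sets.

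Let $\phi$ be the pointwise maximum of $\mathbf 1_{D_i}/(m^2\operatorname{vol}D_i)$ over the remaining sets of volume at most $m^{-2}$, with $\phi=0$ if there are none. It takes values in $\{0\}\cup[1,\Lambda]$, so
$$\phi\le\Lambda,\qquad\int\phi\le\int\phi^2\le\frac1{m^4}\sum_i\frac1{\operatorname{vol}D_i}\le\frac\Lambda m.\tag{6}$$
Every remaining set, whatever its volume, satisfies $\int_{D_i}(1+\phi)\ge m^{-2}$.

Let $\Pi$ be a Poisson process of intensity $m$ on $2B$. For $x\in B$, write $\phi_x:=\phi(\cdot-x)$, which vanishes outside $2B$, and define
$$W(x):=e^{-m\int\phi}\prod_{p\in\Pi}\big(1+\phi_x(p)\big).$$
Given $\Pi$, let $\Pi'$ be a Poisson process on $B$ with intensity $mW(x)$. Add both processes to $P$.

We use the Poisson change of measure: for bounded $\psi\ge0$ on $2B$, the weight $e^{-m\int\psi}\prod_{p\in\Pi}(1+\psi(p))$ has mean one and turns $\Pi$ into a Poisson process of intensity $m(1+\psi)$. In particular $\mathbb EW(x)=1$, and the bound on $\mathbb E\#P$ follows.

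*First moment.* Fix a remaining $D_i$, and choose $F\subset D_i$ with $\int_F(1+\phi)=m^{-2}$. Put $g:=(1+\phi)\mathbf 1_F$ and $g_x:=g(\cdot-x)$, and let
$$Y(x):=\#\big(\Pi\cap(x+F)\big),\qquad Z:=\sum_{x\in\Pi'}Y(x).$$
If $Z>0$, then $P-P$ meets $D_i$. Under the weight $W(x)$, the variable $Y(x)$ is Poisson with mean $m\int g=1/m$. Therefore $\mathbb EZ=1$ and
$$\mathbb EZ^2=1+\frac1m+m^2\iint_{B\times B}\mathbb E\big[W(x)W(y)Y(x)Y(y)\big]\,dx\,dy.\tag{7}$$

*Second moment.* For $x,y\in B$, put
$$G:=m\int\phi_x\phi_y,\qquad U:=m^2\int g_x\phi_y,\qquad U':=m^2\int g_y\phi_x .$$
The product $W(x)W(y)$ is $e^G$ times the weight for $1+\psi=(1+\phi_x)(1+\phi_y)$. Under that weight, $Y(x)$ and $Y(y)$ have means $(1+U)/m$ and $(1+U')/m$, and covariance $m\int g_xg_y$. Thus
$$m^2\,\mathbb E\big[W(x)W(y)Y(x)Y(y)\big]=e^G\left((1+U)(1+U')+m^3\int g_xg_y\right).\tag{8}$$

By (6), each of $G,U,U'$ lies in $[0,\Lambda]$. Put $Q:=G+U+U'$. Integrating first over $y\in\mathbb R^d$ and then over $x\in B$ gives
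$$\iint Q\le m\Big(\int\phi\Big)^2+2\int\phi\le\frac{3\Lambda^2}m,\qquad\iint m^3\!\int g_xg_y\le\frac1m .$$
On $[0,3\Lambda]$, convexity gives $e^Q\le1+Qe^{3\Lambda}/(3\Lambda)$. Since $e^G(1+U)(1+U')\le e^Q$ and $m=e^{4\Lambda}$, the integral of (8) is at most
$$1+\frac{\Lambda e^{3\Lambda}}m+\frac{e^\Lambda}m\le3 .$$
So $\mathbb EZ^2\le5$ by (7), and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/5$. ∎

### B.2 Proofs of the Main Upper Bounds

**Proof of Theorem 3.2.** Normalise $\operatorname{vol}B=1$ and take the sets of Lemma B.1. Give $D_i$ the weight $1/\operatorname{vol}D_i$, which is at least one.

Consider a subfamily of total weight at most $T$, where $T\ge1$. Lemma B.2 applies to it with some $m\le C(T/\log(eT))^{1/3}$. The fraction of its weight that is hit has mean at least $1/5$, so it is at least $1/10$ with probability at least $1/10$. The event $\#P>20(2^d+3)m$ has probability at most $1/20$. Some set of at most $Cm$ points therefore hits at least a tenth of the weight.

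Start with the bound $T_0=C\tau^{-k}$, repeat this step on the sets not yet hit, and take the union of the point sets. After $j$ steps, the remaining weight is at most $T_j:=0.9^jT_0$. No set remains once $T_j<1$. While $T_j\ge1$, we have $\log(eT_0)\le(1+j)\log(eT_j)$. The total number of points is thus at most
$$C\left(\frac{T_0}{\log(eT_0)}\right)^{1/3}\sum_{j\ge0}\big(0.9^j(1+j)\big)^{1/3},$$
and the series converges. ∎

**Proof of Theorem 3.3.** *A sufficient pair.* Divide $\mathcal X$ into cubes whose side $h$ is of order $\epsilon/K$ and satisfies $\kappa d^{3/2}Kh\le\epsilon/3$. Put
$$s:=\frac h{4\kappa},\qquad t:=\frac{\epsilon s}{12},\qquad\tau:=\frac\epsilon{3L}.$$
The cube with centre $x_0$ contains $x_0+2sB$.

We may assume $\operatorname{Lip}(f)>\epsilon$. Let $x^*$ maximise $\|\nabla f\|_*$, put $u:=\nabla f(x^*)/\operatorname{Lip}(f)$, and let $x_0$ be the centre of a cube containing $x^*$. On this cube, $\|\nabla f-\nabla f(x^*)\|_*\le\epsilon/3$.

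Suppose the cube contains a $t$-high sample $x_i$ and a $t$-low sample $x_j$ with $x_i-x_j\in sD_\tau(u)$. Then
$$\hat L\ge(1-\tau)\operatorname{Lip}(f)-\frac\epsilon3-\frac{2t}{s/2}\ge\operatorname{Lip}(f)-\epsilon.\tag{9}$$

*Parts 1 and 2.* Let $P$ be a $\tau$-stencil. Translate $sP$ to the centre of every cube, and sample each point $\lceil C/q\rceil$ times. Two points in the cube containing $x^*$ have the required difference. With probability at least $2/3$, the first receives a $t$-high sample and the second a $t$-low sample. Without noise this is certain.

Hence $N(\epsilon)\le Cn_0\#P$, and part 1 follows from Theorem 3.2. For part 2, the origin together with the vertices of $B$ is a stencil for every $\tau$.

*Parts 3 and 4.* Put $a:=\operatorname{vol}D_\tau(u)/\operatorname{vol}B$, and split $2n$ uniform samples into two halves. Let $Z$ count the pairs consisting of a $t$-low sample $x_j\in x_0+sB$ from the first half and a $t$-high sample $x_i\in x_j+sD_\tau(u)$ from the second. By (9), $Z>0$ implies success. Define
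$$\lambda_\pm:=n\,\frac{\operatorname{vol}(sB)}{M^d}\,\mathbb P(\pm\gamma_1\ge\bar e-t)\ge\frac{cn}{n_0}.$$
Then $\mathbb EZ=a\lambda_+\lambda_-$.

Pairs with no common sample are independent. Conditionally on one pair being counted, the expected number of other counted pairs that share one of its samples is at most $a(\lambda_++\lambda_-)$. So $\operatorname{Var}Z\le(1+a\lambda_++a\lambda_-)\,\mathbb EZ$, and Chebyshev's inequality gives
$$\mathbb P(Z=0)\le\frac1{a\lambda_+\lambda_-}+\frac1{\lambda_+}+\frac1{\lambda_-}.$$
This is at most $1/3$ once $n\ge Cn_0a^{-1/2}$. For every norm and every $u$, (4) gives $a\ge c\tau^k$, which proves part 3.

For a $C^2$ norm, take $v\in\partial B$ with $\langle u,v\rangle=1$. Then $u$ is the gradient of the norm at $v$, so
$$\|v+w\|-\langle u,v+w\rangle\le C_B|w|^2\qquad(\|w\|\le1/2).$$
Hence $\Gamma_\tau(u)$ contains a Euclidean ball of radius $c_B\sqrt\tau$ about $v$. This gives $a\ge c_B\tau^{k/2}$ uniformly in $u$, which proves part 4. ∎

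**Proof of Proposition 3.4.** *Upper bound.* Use cubes whose side $h$ is of order $\epsilon/K$ and satisfies $18\kappa d^2Kh\le\epsilon$. Put $\eta:=d^2Kh^2$. In each cube, minimise $\|\nabla p\|_*$ over the affine functions $p$ with $|y_i-p(x_i)|\le\bar e+\eta$ at all samples in that cube. Return the largest of these minima.

The first-order Taylor polynomial of $f$ at any point of a cube is within $\eta$ of $f$ on that cube. It is therefore feasible, and the estimate never exceeds $\operatorname{Lip}(f)$.

Let $p^*$ be the Taylor polynomial at a maximiser $x^*$ of $\|\nabla f\|_*$, and consider a cube containing $x^*$. With $Cn_0$ samples, with probability at least $2/3$, each of its $2^d$ corner subcubes of side $h/3$ contains an $\eta$-high and an $\eta$-low sample. Every feasible $p$ has $p-p^*\ge-3\eta$ at the high samples and $p-p^*\le3\eta$ at the low samples.

Compare a low sample in the corner selected by the signs of $\nabla(p-p^*)$ with a high sample in the opposite corner. This gives $\frac h3\|\nabla(p-p^*)\|_1\le6\eta$. Hence $\|\nabla p\|_*\ge\operatorname{Lip}(f)-\epsilon$.

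*Lower bound.* The bump $b$ of Lemma A.1 belongs to $\mathcal F$ and has $\operatorname{Lip}(b)\ge3\epsilon$. If an estimator is accurate for both $b$ and $0$, the two laws of the data are at total variation distance at least $1/3$.

Without noise, or with uniform noise, this distance is at most $Cq$ times the expected number of design points in the support of $b$. Averaging over $c(MK/\epsilon)^d$ disjoint positions of the bump gives $n\ge cn_0$. ∎

## C Proofs: Approximation of Convex Bodies

**Proof of Corollary 4.1.** By comparison of support functions, the stated inclusion holds exactly when $P-P$ meets $\Gamma_\tau(u)$ for every dual unit vector $u$. Theorem 3.2 gives the upper bound.

For the lower bound, build the norm in the proof of Theorem 2.3 from Lemma A.3 with $\varrho=1/2$. By (3), the differences of any set of at most $c_0\mu$ points miss at least three quarters of the cones $\Gamma_\tau(u_i)$. ∎
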